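# Existence of a Stable Frequency Response in Automated Vehicle Car-following: Sharp Thresholds for a Single Asymmetric Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Describing function (DF) analysis of saturated car-following presumes that the follower has a stable response with the same period as the leader's oscillation. This paper determines how far that presumption extends to asymmetric limits. We use the model of Li and Zhou (2025) with one saturation element, on either acceleration or speed. For every controller we identify a critical period $P_*$, defined by a scalar equation. If the leader's period $P$ is below $P_*$, the same-period response is unique and locally stable for all limits and amplitudes. If $P>P_*$ and the limits are sufficiently asymmetric, there is an interval of amplitudes at which the only same-period response is unstable. Adding bias terms or higher harmonics to the DF method therefore cannot produce a stable response there. For fixed gains and long periods, the smallest asymmetry at which some amplitude has no stable same-period response is $2T/P+O(P^{-2})$, where $T$ is the ratio of the controller's damping gain to its spacing gain. Finally, doubling the braking limit in the truck example of Li and Zhou makes every same-period response unstable, although their incremental-input DF test reports stability.

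**Keywords:** Automated vehicles; Car-following; Traffic oscillation; Asymmetric saturation; Describing function; Period doubling

## 1. Introduction

The effect of an automated vehicle (AV) on stop-and-go traffic is usually summarized by an amplification ratio and a phase shift at each frequency. These quantities underlie string stability analysis (Naus et al., 2010). They are well defined for a stable linear car-following (CF) law, because the follower converges to an oscillation with the leader's period.

Limits on acceleration and speed change this picture. Davis (2013) and Zhou et al. (2021) showed that they can cause collisions and speed overshoot under string-stable controllers. To retain a frequency-domain description, Li and Zhou (2025) extended the describing function (DF) approach of Li and Ouyang (2011) to saturated AV loops. They compute oscillation candidates by harmonic balance and select among them with an incremental-input DF (IDF) test. Their simulations use symmetric limits. They regard moderate asymmetry as within the method's scope, and propose the dual-input DF for strong asymmetry. Harmonic balance has since been used in modeling mixed traffic (Jiang and Ahn, 2026).

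All these methods approximate a response with the leader's period, so they require a stable response of that kind to exist. Subharmonics are a classical subject of approximate analysis (Gelb and Vander Velde, 1968). Period doubling is known to occur in asymmetric piecewise linear oscillators (Shaw and Holmes, 1983) and to be suppressed by symmetry (Swift and Wiesenfeld, 1984). Sufficient conditions for a stable forced response use small parameters (Krenz and Miller, 1990), restrictions on the input (Pogromsky and Matveev, 2013), or multipliers for loops with a stable linear part (Heath et al., 2025). Sharp criteria exist for Duffing-type equations with constant damping (Alonso and Ortega, 1995; Chen and Li, 2007; Haraux, 2019). They do not cover the AV loop, which loses both stiffness and damping while it is saturated.

This paper locates the boundary for the loop of Li and Zhou with one saturation element. Stability always means local stability. The contributions are as follows.

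1. For all positive gains, we find the exact period $P_*$ below which a stable same-period response exists for every pair of limits and every amplitude. At each longer period, some limits and amplitudes admit none (Theorem 1). For the default controller of Li and Zhou, $P_*\approx7.61$ s. The band below 0.1 Hz, in which they find most traffic oscillations, lies entirely on the unfavorable side.
2. For fixed gains and long periods $P$, we find how much asymmetry can be tolerated at all amplitudes. Measure asymmetry by the difference of the two limit magnitudes divided by their sum. The threshold is $2T/P+O(P^{-2})$, with $T$ the ratio of damping gain to spacing gain (Theorem 2). Hence no fixed nonzero asymmetry is tolerated at all periods.
3. We prove that the failure occurs in the truck example of Li and Zhou when the braking limit is doubled, and that the IDF test misses it (Proposition 3).

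The negative results cover every same-period solution of the exact equation, whatever its waveform.

Section 2 states the model. Section 3 develops exact stability formulas. Sections 4 and 5 establish the two thresholds. Section 6 treats the examples, and Section 7 concludes.

## 2. Modeling the CF problem with asymmetric limits

Let $\tilde p_n=R\sin\omega t$ be the oscillatory position of the leader, with period $P=2\pi/\omega$, and let $y$ be that of the follower. The acceleration command is
$$u=k_1(\tilde p_n-y)+k_2\dot{\tilde p}_n+k_3\dot y,\qquad k_1,k_2>0>k_3 .$$
Put $k=k_1$, $c=-k_3$ and $T=c/k$. After a shift of time, the loop with control saturation is
$$\ddot y=\sigma(u),\qquad u=k(d-y-T\dot y),\qquad d=D\cos\omega t. \tag{1}$$
Here $D=R\sqrt{1+(\omega k_2/k_1)^2}$, and $\sigma$ clips to $[a_{\min},a_{\max}]$ with $a_{\min}<0<a_{\max}$. Changing signs if necessary, we assume $|a_{\min}|\ge a_{\max}$. Define
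$$\bar a=\frac{|a_{\min}|+a_{\max}}2,\qquad \epsilon=\frac{|a_{\min}|-a_{\max}}{|a_{\min}|+a_{\max}}\in[0,1).$$

A *harmonic response* is a $P$-periodic solution of Eq. (1), with any bias and any higher harmonics. It is *stable* if both Floquet multipliers lie inside the unit circle. It is *flip-unstable* if one multiplier is below $-1$. Along any periodic solution $\sigma(u)$ has zero mean, so $u$ vanishes at some time.

**Remark 1.** With state saturation alone, the model is $\dot y=\sigma(v)$, $\dot v=k(d-y)-c\dot y$, where $\sigma$ now clips the oscillatory speed. Let $\hat d=(D/\omega)\sin\omega t$ and $Y=\hat d-Ty-v/k$. Then $\dot Y=y$ and $\ddot Y=\sigma(k(\hat d-Y-T\dot Y))$. Theorems 1 and 2 therefore apply, with the speed limits in place of the acceleration limits and $D/\omega$ in place of $D$.

**Remark 2.** With both saturations present, the speed state of a harmonic response satisfies $|v|\le a_{\max}P$. If both speed limits exceed this in magnitude, the harmonic responses and their multipliers are those of Eq. (1). We do not treat the case in which both saturations are active.

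## 3. Exact oscillation stability analysis

Subsection 3.1 shows that harmonic responses exist and describes what follows if all of them are flip-unstable. Subsection 3.2 expresses their stability through the saturation times.

### 3.1. The period map

The difference $\xi$ of two solutions of Eq. (1) satisfies
$$\ddot\xi+\chi(t)(c\dot\xi+k\xi)=0,\qquad 0\le\chi\le1, \tag{2}$$
where $\chi$ is the secant slope of $\sigma$ between the two commands. We set $\chi=1$ where the commands agree.

At almost every time at which $u$ equals a limit $a$, we have $\dot u=\ddot u=0$, and hence $\ddot d=a$. These times therefore form a null set. As one solution approaches the other, $\chi$ converges almost everywhere to the indicator of $\{a_{\min}<u<a_{\max}\}$. By dominated convergence, the time-$P$ map $\Pi$ is $C^1$ in the initial state and in $D$. Its state derivative $M$ is the transition matrix of Eq. (2) with this indicator.

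For a harmonic response, $\det M=\exp(-c\int_0^P\chi)\in(0,1)$. The response is thus stable exactly when $\det(I-M)>0$ and $\det(I+M)>0$. It is flip-unstable exactly when $\det(I+M)<0$.

The next statement is an index count of the kind introduced by Levinson (1944).

**Proposition 1.** *A harmonic response always exists. If all harmonic responses are flip-unstable, then there is a $2P$-periodic solution that is not $P$-periodic, and the initial states that converge to a harmonic response form a null set.*

*Proof.* For a $P$- or $2P$-periodic solution, $\ddot y$ is bounded and both $\dot y$ and $u$ have zeros. Such solutions are therefore uniformly bounded for amplitudes in $[0,D]$. At amplitude zero,
$$0=\int\sigma(u)\dot u=-c\int\ddot y^2,$$
so the only such solution is the stable equilibrium. By homotopy, $I-\Pi$ and $I-\Pi^2$ have Brouwer degree $1$ on a large disc. This gives existence.

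A flip-unstable response has multipliers $\rho_1<-1<\rho_2<0$. It is an isolated zero of $I-\Pi^2$, with index $-1$. If all harmonic responses are of this kind, there are finitely many, and $\Pi^2$ must have another fixed point. Their stable manifolds are $C^1$ curves, which have measure zero. ∎

### 3.2. Stability in terms of saturation times

Let $\nu^2=c^2/4-k$ and define
$$C(t)=\cosh\nu t,\qquad \Sigma(t)=\frac{\sinh\nu t}{\nu}.$$
Both functions are real, with $\Sigma(t)=t$ if $\nu=0$. Let $\ell_0=\pi/|\nu|$ if $\nu^2<0$, and $\ell_0=\infty$ otherwise. For $0<t<\ell_0$ we have $\Sigma(t)>0$ and $C(t)<\cosh(ct/2)$.

**Lemma 1.** *Let $\chi$ be $P$-periodic with values in $\{0,1\}$.*

**Case (1).** *Suppose $\chi=1$ on one interval per period, of length $\ell\in(0,\ell_0)$. Then $\det(I-M)>0$, and $\det(I+M)$ has the sign of $\Phi(\ell)-P$, where*
$$\Phi(\ell)=\ell+\frac{2C(\ell)+2\cosh(c\ell/2)}{k\Sigma(\ell)}. \tag{3}$$

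**Case (2).** *Suppose $\chi=1$ on two intervals of lengths $\ell\pm\delta$, with $0<\ell<\ell_0$, separated by gaps of lengths $S\pm\Delta$. Write $C=C(\ell)$ and $\Sigma=\Sigma(\ell)$. Then $\det(I+M)$ has the sign of*
$$E=\Big(\frac{2C}{k\Sigma}-S\Big)^2+\Big(\frac{2\sinh(c\ell/2)}{k\Sigma}\Big)^2-\Delta^2-(S^2-\Delta^2)\frac{\Sigma(\delta)^2}{\Sigma^2}. \tag{4}$$
*Moreover, $\det(I-M)>0$ whenever $kS\Sigma\le2C+2$.*

*Proof.* The transition matrices over a time $t$ with $\chi=0$ and $\chi=1$ are, respectively,
$$\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad e^{-ct/2}\left[C(t)I+\Sigma(t)\begin{pmatrix}c/2&1\\-k&-c/2\end{pmatrix}\right].$$
In Case (1), multiplying them gives
$$e^{c\ell/2}\det(I\pm M)=2\cosh(c\ell/2)\pm\big[2C(\ell)-k(P-\ell)\Sigma(\ell)\big],$$
which proves both claims. In Case (2),
$$\begin{aligned}e^{c\ell}\operatorname{tr}M&=2C(2\ell)-2kS\,\Sigma(2\ell)+k^2(S^2-\Delta^2)\Sigma(\ell+\delta)\Sigma(\ell-\delta)\\&=(2C-kS\Sigma)^2-2-k^2\Delta^2\Sigma^2-k^2(S^2-\Delta^2)\Sigma(\delta)^2.\end{aligned}$$
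The second line uses $C(2\ell)=2C^2-1$, $\Sigma(2\ell)=2C\Sigma$ and $\Sigma(\ell+\delta)\Sigma(\ell-\delta)=\Sigma^2-\Sigma(\delta)^2$. Since $e^{c\ell}(1+\det M)=2\cosh c\ell$, we obtain
$$e^{c\ell}\det(I+M)=k^2\Sigma^2E,\qquad e^{c\ell}\det(I-M)\ge4\cosh^2(c\ell/2)-(2C-kS\Sigma)^2.$$
The last expression is positive under the stated condition, because then $-2\le 2C-kS\Sigma<2\cosh(c\ell/2)$. ∎

## 4. Critical period analysis

Subsection 4.1 defines $P_*$ and proves stability at shorter periods. Subsection 4.2 constructs responses that saturate on one side only. Subsection 4.3 uses them to show that $P_*$ cannot be increased.

### 4.1. Stability below the critical period

The polynomial $Q(q)=q^2+cq+k$ is positive for $q\ge-1/T$. Define $\theta>0$, $\ell_*$ and $P_*$ by
$$\int_{-1/T}^{\theta}\frac{q\,dq}{Q(q)}=\ln(\theta T),\qquad \ell_*=\int_{-1/T}^{\theta}\frac{dq}{Q(q)},\qquad P_*=\frac1\theta+\ell_*+T. \tag{5}$$
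The first equation has exactly one root. Indeed, its left side minus its right side equals
$$\frac12\ln\frac{Q(\theta)}{\theta^2}-\frac c2\int_{-1/T}^\theta\frac{dq}{Q(q)},$$
which decreases strictly from $+\infty$ to a negative limit. Also $\ell_*<\ell_0$, because $\int_{\mathbb R}dq/Q=\ell_0$ when $\nu^2<0$.

The next lemma adapts the idea of a most destabilizing switching law (Pyatnitskiy and Rapoport, 1996; Margaliot and Langholz, 2003).

**Lemma 2.** *If $t_1<t_2$ are consecutive zeros of a nonzero solution of Eq. (2), with any measurable $\chi\in[0,1]$, then*
$$\ln\big|\dot\xi(t_2)/\dot\xi(t_1)\big|\le\theta\,(t_2-t_1-P_*). \tag{6}$$
*Furthermore, $\Phi(\ell_*)=P_*$ and $P_*\ge\max\{2T,\pi/\sqrt k\}$.*

*Proof.* Between the zeros, $q=\dot\xi/\xi$ runs from $+\infty$ to $-\infty$ and obeys $\dot q=-q^2-\chi(cq+k)$. Let $\chi_*(q)$ be the indicator of $(-1/T,\theta)$, and choose $W$ with
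$$W'(q)=\frac{q-\theta}{q^2+\chi_*(q)(cq+k)}.$$
Then
$$\frac d{dt}\big[\ln|\xi|+W(q)\big]=\theta-\frac{(q-\theta)(cq+k)(\chi-\chi_*)}{q^2+\chi_*(cq+k)}\le\theta. \tag{7}$$
We have $W=\ln|q|+\theta/q+A_1$ for $q\ge\theta$, and $W=\ln|q|+\theta/q+A_2$ for $q\le-1/T$, with constants $A_i$. By Eq. (5), $W(\theta)-W(-1/T)=\ln(\theta T)-\theta\ell_*$. Hence $A_2-A_1=\theta P_*$. The bracket in Eq. (7) tends to $\ln|\dot\xi(t_i)|+A_i$ at $t_i$, so integration gives Eq. (6).

Now start from $(\xi,\dot\xi)=(0,1)$ and apply $\chi=0,1,0$ for the times $1/\theta,\ell_*,T$. By Eq. (5), the successive states are $(1/\theta,1)$, $(T,-1)$ and $(0,-1)$. Thus $-1$ is a multiplier for the period $P_*$, and Lemma 1 gives $\Phi(\ell_*)=P_*$.

This solution has $\dot\xi\le1$ and $\xi(P_*-T)=T$, so $P_*\ge2T$. It also satisfies $\ddot\xi^2=-\ddot\xi(c\dot\xi+k\xi)$, whence $\int\ddot\xi^2=k\int\dot\xi^2$. Wirtinger's inequality for the antiperiodic function $\dot\xi$ gives $k\ge(\pi/P_*)^2$. ∎

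**Proposition 2.** *For all limits and amplitudes, the harmonic response is unique if $P<2P_*$, and it is stable if $P<P_*$.*

*Proof.* Let $\chi$ be $P$-periodic and not almost everywhere zero. Suppose Eq. (2) has a real solution $\xi\not\equiv0$ with $\xi(t+P)=\rho\,\xi(t)$ and $|\rho|\ge1$.

If $\xi$ has no zeros, then $q$ is periodic with nonnegative mean. The function $\max\{q,-1/T\}$ is nonincreasing and periodic, so $q$ is a nonnegative constant. The equation for $q$ then forces $\chi=0$, a contradiction. Hence $\xi$ has $N\ge1$ zeros per period. Summing Eq. (6) gives $0\le\ln|\rho|\le\theta(P-NP_*)$.

The difference of two distinct harmonic responses is such a solution, since $\chi>0$ near a zero of either command. It has $\rho=1$ and $N$ even, so $P\ge2P_*$. A harmonic response that is not stable has a real multiplier with $|\rho|\ge1$, since $\det M<1$. This requires $P\ge P_*$. ∎

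### 4.2. Responses with one active limit

In this subsection $a_{\min}=-\infty$ and $a=a_{\max}$. Put $w=u-a$ and $\eta=\max\{-w,0\}$, so that $\ddot y=a-\eta$. Differentiating Eq. (1) twice gives
$$\ddot w-c\dot\eta-k\eta=f,\qquad f=k(\ddot d-a). \tag{8}$$
Conversely, a $P$-periodic $C^1$ solution of Eq. (8) satisfies $\int_0^P\eta=aP$. Integrating $\ddot y=a-\eta$, with suitable constants, then gives a harmonic response.

**Lemma 3.** *For each $\ell\in(0,\min\{\ell_0,P\})$ there is exactly one amplitude $D(\ell)>0$, and exactly one harmonic response at that amplitude, for which $\{w\le0\}$ is a single interval of length $\ell$ per period. The map $\ell\mapsto D(\ell)$ is continuous and injective.*

*Proof.* For $f\in\operatorname{span}\{1,\cos\omega t,\sin\omega t\}$, consider
$$\ddot w+c\dot w+kw=f\ \text{ on }(0,\ell),\qquad \ddot w=f\ \text{ on }(\ell,P),\qquad w(0)=w(\ell)=w(P)=0. \tag{9}$$
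Between two zeros of $w$ in $[0,\ell]$, the substitution $z=e^{ct/2}w$ gives
$$\int e^{ct}wf=-\int(\dot z^2+\nu^2z^2).$$
Since $\ell<\ell_0$, this is negative unless $w\equiv0$ there. Between two zeros in $[\ell,P]$ we have $\int wf=-\int\dot w^2$. In particular, Eq. (9) is uniquely solvable.

Requiring the periodic extension of $w$ to be $C^1$ imposes two linear conditions on $f$, so some $f\ne0$ satisfies them. For any such $f$, the function $w$ is piecewise analytic with finitely many zeros. It has two further properties.

- **(A)** Between consecutive zeros there is a point with $wf<0$, by the identities above.
- **(B)** On a punctured neighborhood of a zero at which $\dot w=0$, we have $wf>0$. This follows from variation of constants on each side.

Suppose $t_0$ is a double zero. By (A) and (B), $f$ changes sign inside each of the two adjacent intervals between zeros. Since $f$ has at most two zeros per period, $f(t_0)\ne0$; say $f(t_0)>0$. Then $w>0$ on both intervals, and $f<0$ at their far ends and on the rest of the period. By (A), $w\ge0$ everywhere. The far ends are then double zeros, contradicting (B).

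All zeros are therefore simple, and $w$ alternates in sign. By (A), it has only the two prescribed zeros per period. Choose the sign of $f$ so that $w<0$ on $(0,\ell)$. Then $\ddot w-c\dot\eta-k\eta=f$, and $\int_0^P f=-k\int_0^P\eta<0$.

Thus no nonzero admissible $f$ has zero mean. The admissible functions form a line, which contains exactly one element of mean $-ka$. This element depends continuously on $\ell$. It takes positive values by (A), so it defines an amplitude $D(\ell)>0$ and a phase. A shift of time brings the forcing to the form in Eq. (1).

By Lemma 1, $I-M$ is invertible at this response. By the implicit function theorem, each nearby amplitude has only one nearby harmonic response. Hence $D(\ell)$ is locally injective. A continuous, locally injective function on an interval is injective. ∎

### 4.3. Sharpness of the critical period

**Theorem 1.** *Fix any $k,c>0$ in Eq. (1), and define $P_*$ by Eq. (5).*

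1. *If $P<P_*$, then for all limits and amplitudes there is exactly one harmonic response, and it is stable.*
2. *If $P>P_*$, there is a constant $K=K(k,c,P)$ with the following property. Whenever $|a_{\min}|\ge Ka_{\max}$, there is a nonempty open interval of amplitudes at which the harmonic response is unique and flip-unstable.*

*Proof.* Part 1 follows from Propositions 1 and 2.

For Part 2, write $\operatorname{osc}$ for maximum minus minimum. Every harmonic response has $\ddot y\le a_{\max}$. Therefore $\operatorname{osc}\dot y\le a_{\max}P$. Expanding about a minimum of $y$ gives $\operatorname{osc}y\le a_{\max}P^2/8$. Since $u$ has a zero,
$$\operatorname{osc}(y+T\dot y)\le a_{\max}\Big(\frac{P^2}8+TP\Big),\qquad |u|\le2kD+ka_{\max}\Big(\frac{P^2}8+TP\Big). \tag{10}$$
These bounds do not involve $a_{\min}$. If $D/a_{\max}$ stays bounded and $|a_{\min}|/a_{\max}$ is large enough, no harmonic response reaches the lower limit. The harmonic responses are then exactly those of the problem with $a_{\min}=-\infty$. It suffices to treat that problem, and we rescale so that $k=a_{\max}=1$.

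**Case (1): $P_*<P<2P_*$.** By Lemma 2, $\Phi(\ell)<P$ for $\ell$ near $\ell_*$. The responses of Lemma 3 with these $\ell$ are flip-unstable by Lemma 1. Their amplitudes fill an open interval, and Proposition 2 gives uniqueness.

**Case (2): $P\ge2P_*$.** Lemma 2 gives $P\ge2\pi$ and $P\ge4c$. We use the responses of Lemma 3 with $\ell$ near $1$, which is allowed because $\ell_0\ge\pi$.

*Step 1: instability.* Put $x=c/2\le P/8$, so that $\nu^2=x^2-1$. The function $\nu\coth\nu$ increases with $\nu^2$ on $(-\pi^2,\infty)$. Hence $C(1)/\Sigma(1)\le x\coth x$. Euler's product gives
$$\frac{\Sigma(1)}{\sinh(x)/x}=\prod_{i\ge1}\Big(1-\frac1{i^2\pi^2+x^2}\Big)\ge\sin1.$$
Since $2+2/\sin1<4.38$,
$$\Phi(1)\le1+4.38\,\frac P8\coth\frac P8\le P\Big(\frac1{2\pi}+\frac{4.38}8\coth\frac\pi4\Big)<0.995P.$$
The responses with $\ell$ near $1$ are therefore flip-unstable.

*Step 2: a lower bound on the amplitude.* For $\ell=1$, Eq. (8) reads $\ddot\eta+c\dot\eta+\eta=-f$ on an interval of length $1$, at whose ends $\eta=0$. Multiply by $\eta$ and use $\int\eta=P$. The inequalities of Wirtinger and Cauchy–Schwarz give
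$$\omega^2D(1)P\ge\int f\eta=\int(\dot\eta^2-\eta^2)\ge(\pi^2-1)P^2.$$
Thus $\omega^2D(1)>55$, and $\omega^2D(\ell)>9\pi$ for $\ell$ near $1$.

*Step 3: uniqueness.* Take any harmonic response at an amplitude with $\omega^2D>9\pi$. We claim that $f>0$ wherever $w\le0$.

Suppose instead that $w(t_0)\le0$ and $f(t_0)\le0$. The latter means $d(t_0)\ge-\omega^{-2}$. By Eq. (10), $\operatorname{osc}(w-d)\le3P^2/8<15\omega^{-2}$. Therefore $\eta\ge-w\ge-d-16\omega^{-2}$ at all times. Integrating over the half period on which $d<0$ gives
$$P\ge\frac{DP}\pi-\frac{8P}{\omega^2}.$$
Since $\omega\le1$, this implies $\omega^2D\le9\pi$, a contradiction.

The arc $\{f\le0\}$ thus lies in $\{w>0\}$. Every component of $\{w>0\}$ contains a point with $\ddot w=f<0$, so there is only one component. Hence $\{w\le0\}$ is a single interval, of some length $\ell'\in(0,P)$.

If $\ell'\ge\ell_0$, shift time so that this interval starts at $0$, and put $z=e^{ct/2}w$. Then
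$$0<\int_0^{\ell_0}e^{ct/2}f\sin(|\nu|t)\,dt=|\nu|\big(z(0)+z(\ell_0)\big)\le0,$$
which is impossible. The response therefore belongs to the family of Lemma 3, and injectivity of $D(\cdot)$ proves uniqueness. ∎

**Remark 3.** A dual-input DF adds a bias to the assumed waveform, and higher-order harmonic balance adds multiples of $\omega$. Both still approximate a harmonic response. In the situation of Theorem 1(2), even an exact method of this kind returns an oscillation to which almost no trajectory converges.

## 5. Critical asymmetry analysis

Theorem 1 allows the asymmetry to be large. We now determine how much is needed at long periods. Subsection 5.1 proves an ordering property of responses, Subsection 5.2 deduces their waveform, and Subsection 5.3 derives the threshold.

Measure time in units of $1/\omega$ and position in units of $\bar a/\omega^2$. Set
$$\beta=\omega T,\qquad \mu=\omega^2/k,\qquad \lambda=\omega^2D/\bar a.$$
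After a constant shift of $y$, Eq. (1) becomes
$$\ddot y=s-\epsilon,\qquad s=\operatorname{sat}(e/\mu),\qquad e=\lambda\cos t-y-\beta\dot y, \tag{11}$$
where $\operatorname{sat}$ clips to $[-1,1]$. The period is now $2\pi$, and $s$ has mean $\epsilon$ along a harmonic response. Lemma 1 applies with $k$ and $c$ replaced by $1/\mu$ and $\beta/\mu$.

### 5.1. Ordered responses

We use the method of moving planes (Gidas et al., 1979), with reflections in time. For a $2\pi$-periodic function $g$, put
$$g_b(x)=\tfrac12\big[g(b-x)-g(b+x)\big],\qquad 0\le x\le\pi.$$
Let $\Gamma=\{b\in(0,\pi):\lambda\sin b>2\beta\}$. A harmonic response is *ordered* if $s_b\ge0$ for all $b\in\Gamma$.

**Lemma 4.** *An ordered harmonic response exists. If $\lambda>\pi^2/8+2\beta$, every harmonic response is ordered.*

*Proof.* Let $s$ be any continuous periodic function with $|s|\le1$ and mean $\epsilon$. Let $y$ be a periodic solution of $\ddot y=s-\epsilon$, and define $e$ as in Eq. (11). Then $y_b''=s_b$ and $y_b(0)=y_b(\pi)=0$. Also,
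$$|(\dot y)_b(x)|=\frac12\left|\int_{-\pi}^{\pi}\Big(\mathbf 1_{|z|<x}-\frac x\pi\Big)s(b+z)\,dz\right|\le\frac{2x(\pi-x)}\pi\le2\sin x.$$
With the Green function $G(x,z)=\min(x,z)\,(\pi-\max(x,z))/\pi$, it follows that
$$e_b(x)\ge(\lambda\sin b-2\beta)\sin x+\int_0^\pi G(x,z)s_b(z)\,dz. \tag{12}$$

For existence, let $\mathcal S$ be the closed convex set of such functions $s$ with $s_b\ge0$ for all $b\in\Gamma$. It contains the constant $\epsilon$. Given $s\in\mathcal S$, choose the additive constant in $y$ so that $\tilde s=\operatorname{sat}(e/\mu)$ has mean $\epsilon$. This mean is continuous and monotone in the constant, and strictly monotone while it lies in $(-1,1)$. The choice is therefore unique and continuous in $s$. By Eq. (12), $\tilde s\in\mathcal S$. The functions $\tilde s$ have a common Lipschitz constant, so Schauder's theorem gives a fixed point. It is an ordered response.

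Now let $\lambda>\pi^2/8+2\beta$, and take any harmonic response. Start with $b=\pi/2$. Suppose $e_b(x)\le0$ for some $x\in(0,\pi)$. Choose such an $x$ closest to $\pi/2$, and put $r=\min\{x,\pi-x\}$. Then $s_b\ge0$ on $(r,\pi-r)$ and $s_b\ge-1$ elsewhere. The integral in Eq. (12) is thus at least $-r^2/2\ge-(\pi^2/8)\sin r$. This gives $e_b(x)>0$, a contradiction.

The set of $b\in\Gamma$ with $e_b\ge0$ is therefore nonempty, and it is closed in $\Gamma$. At any of its points, Eq. (12) gives $e_b(x)/\sin x\ge\lambda\sin b-2\beta>0$. Since $e\in C^1$, this quotient extends continuously to $x\in[0,\pi]$, jointly in $b$. The set is thus also open, so it equals the interval $\Gamma$. ∎

### 5.2. Waveform of an ordered response

Define
$$\alpha=\frac\pi2(1+\epsilon),\qquad V=\frac\pi2(1-\epsilon^2),\qquad \kappa=\frac{4\beta+2\mu}\lambda,\qquad \Omega=\{t:|\cos t-\cos\alpha|\le\kappa\}.$$

**Lemma 5.** *Suppose $\gamma:=\min_\Omega\lambda|\sin t|-2\beta>0$. In each period, an ordered response has one plateau $s=1$, one plateau $s=-1$, and two strictly monotone transitions contained in $\Omega$. In the notation of Lemma 1,*
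$$\ell\le2\mu/\gamma,\qquad S=\pi-\ell,\qquad |\Delta-\pi\epsilon|\le\ell. \tag{13}$$
*On the descending $(+)$ and ascending $(-)$ transitions,*
$$\mu|\dot s|=\lambda|\sin t|+V\pm\beta(s-\epsilon)+r(t),\qquad |r(t)|\le4\ell. \tag{14}$$

*Proof.* Suppose $\cos t-\cos t'>\kappa$. Write $t=b-x$ and $t'=b+x$ modulo $2\pi$, with $0<x<\pi$. Then $2\sin b\sin x>\kappa$, so $b\in\Gamma$. By Eq. (12),
$$e(t)-e(t')\ge\lambda(\cos t-\cos t')-4\beta>2\mu.$$
If $s(t')>-1$ at a time with $\cos t'<\cos\alpha-\kappa$, it follows that $s=1$ on an arc longer than $2\alpha$. The mean of $s$ would then exceed $\epsilon$. Hence $s=-1$ where $\cos t<\cos\alpha-\kappa$. In the same way, $s=1$ where $\cos t>\cos\alpha+\kappa$.

Since $\gamma>0$, the set $\Omega$ consists of one arc in $(0,\pi)$ and one in $(-\pi,0)$. Divide Eq. (12) by $\sin x$, and let $x\to0$ and $x\to\pi$. This gives $\dot e\le-\gamma$ on the first arc and $\dot e\ge\gamma$ on the second. The stated waveform and the bound on $\ell$ follow. Taking $S+\Delta$ to be the length of the upper plateau, the identity $\int s=2\pi\epsilon$ gives the bound on $\Delta$.

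To estimate the speed, we use
$$\dot y(t)=\int_0^{2\pi}\Big(\frac12-\frac z{2\pi}\Big)s(t-z)\,dz.$$
Let $t$ lie in the descending transition. Replace $s(t-z)$ by the function $s_0(z)$ equal to $1$ for $z<2\alpha$ and $-1$ otherwise. The integral then equals $V$.

The difference $s(t-z)-s_0(z)$ has zero mean, so its positive and negative parts have equal integrals. At least one of these parts is supported in the transitions, because the upper plateau precedes the lower one as $z$ increases. The transitions have total length $2\ell$, so the difference has $L^1$ norm at most $8\ell$. Thus $|\dot y-V|\le4\ell$. Likewise, $|\dot y+V|\le4\ell$ on the ascending transition. Eq. (14) now follows from $\mu\dot s=-\lambda\sin t-\dot y-\beta(s-\epsilon)$. ∎

### 5.3. The asymmetry threshold

**Theorem 2.** *Fix $k,c>0$ in Eq. (1), and fix $\epsilon_0\in(0,1)$. There are constants $K$ and $P_0$, depending only on these, such that the following hold for $P\ge P_0$.*

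1. *If $\epsilon\le 2T/P-K/P^2$, a stable harmonic response exists at every amplitude.*
2. *If $2T/P+K/P^2\le\epsilon\le\epsilon_0$, every harmonic response is flip-unstable for all amplitudes in an open interval containing*
$$D=\frac{\bar a}{\omega^2}\cdot\frac{\pi(1+\epsilon^2)}{2\cos(\pi\epsilon/2)}. \tag{15}$$

*Proof.* As $P\to\infty$, we have $\beta=2\pi T/P\to0$ and $\mu=O(\beta^2)$. Consider an ordered response with $\lambda\ge1/2$ and $\epsilon\le\epsilon_0$. All estimates below are uniform over such responses. Put
$$m=\lambda\cos(\pi\epsilon/2)+V,\qquad h=\beta(\beta+\epsilon).$$
We have $\kappa=O(\beta)$ and $\cos\alpha=O(\epsilon)$. Hence $|\sin t|=\cos(\pi\epsilon/2)\,(1+O(h))$ on $\Omega$. Lemma 5 applies for large $P$ and gives $\ell=O(\beta^2)$. By Eq. (14), each transition has length
$$\mu\int_{-1}^1\frac{ds}{m\pm\beta s+O(mh)}=\frac{2\mu}m\big(1+O(h)\big),$$
because the term linear in $\beta s$ integrates to zero. In particular, $\delta/\ell=O(h)$.

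In the present units, $c\ell$ and $|\nu|\ell$ are $O(\beta)$. Therefore
$$\frac{2C}{k\Sigma}=m\big(1+O(h)\big),\qquad \frac{2\sinh(c\ell/2)}{k\Sigma}=\beta\big(1+O(\beta^2)\big),\qquad \frac{\Sigma(\delta)}\Sigma=O(h).$$
Substituting these estimates and Eq. (13) into Eq. (4) gives
$$E=\big(m-\pi+O(mh)\big)^2+(\beta+\pi\epsilon)\big(\beta-\pi\epsilon+O(\beta^2)\big). \tag{16}$$

For Part 2, the amplitude in Eq. (15) has $m=\pi$ and $\lambda\ge\pi/2>\pi^2/8+2\beta$. By Lemma 4, every harmonic response is ordered, at this amplitude and at nearby ones. For $|m-\pi|\le h$, the square in Eq. (16) is $O(h^2)=O(\beta^2(\beta+\epsilon))$. Hence $E<0$ once $\pi\epsilon-\beta$ exceeds a sufficiently large multiple of $\beta^2$. Since $\beta/\pi=2T/P$, this proves Part 2.

For Part 1, first let $\lambda\ge1/2$ and take the ordered response supplied by Lemma 4. For large $K$, Eq. (16) gives $E>0$. For large $P$, the asymmetry is small and $m\ge2$. Thus $kS\Sigma\le\pi+o(1)<2C+2$, and the response is stable by Lemma 1.

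If $\lambda<1/2$, the response of the unsaturated system has $|\ddot y|\le\lambda/|1-\mu+j\beta|<1-\epsilon$ for large $P$. It never reaches a limit, so it is a stable harmonic response. ∎

**Remark 4.** For fixed asymmetry, the affected range of $\lambda$ does not shrink as $P$ grows. Fix $\epsilon\in(0,1)$ and $\lambda>\pi^2/8$ with
$$\frac\pi2(1-\epsilon)^2<\lambda\cos\frac{\pi\epsilon}2<\frac\pi2(1+\epsilon)^2.$$
Then $E\to(m-\pi)^2-\pi^2\epsilon^2<0$, so every harmonic response is flip-unstable for all sufficiently long periods.

## 6. Examples and results

Subsection 6.1 evaluates the thresholds for the two controllers of Li and Zhou (2025). Subsection 6.2 gives an example with explicit parameters.

### 6.1. Thresholds for two controllers

The values of $P_*$ below are rounded numerical solutions of Eq. (5).

| Controller $(k_1,k_2,k_3)$ | $T$ | $P_*$ | $1/P_*$ | Leading term $2T/P$ at 0.02 Hz |
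|---|---|---|---|---|
| Default, $(1,\,2,\,-3)$ | 3 s | 7.61 s | 0.13 Hz | 0.12 |
| Truck, $(1,\,0.4,\,-0.8)$ | 0.8 s | 3.99 s | 0.25 Hz | 0.032 |

The default controller is overdamped and linearly string stable. By Theorems 1 and 2, neither property guarantees a stable harmonic response.

### 6.2. Misjudged oscillation stability of the IDF method

In their Subsection 6.4, Li and Zhou consider the truck controller with limits $\pm1\ \mathrm{m/s^2}$. Its leader oscillates at 0.02 Hz with acceleration amplitude $\omega^2R=3\ \mathrm{m/s^2}$. We take Eq. (1) with these values and vary only the braking limit.

**Proposition 3.** *With $a_{\min}=-1\ \mathrm{m/s^2}$, every harmonic response of this truck is stable. With $a_{\min}=-2\ \mathrm{m/s^2}$, every harmonic response is flip-unstable, but every DF candidate passes the IDF test.*

*Proof.* Here $\beta<0.101$ and $\mu<0.0158$. Lemma 4 shows that every harmonic response is ordered in both cases. The definitions in Subsection 5.2, followed by Eqs. (13) and (14), give the following bounds in turn.

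| Quantity | $a_{\min}=-1$ | $a_{\min}=-2$ |
|---|---|---|
| $\epsilon$ | $0$ | $1/3$ |
| $V$ | $\pi/2$ | $4\pi/9$ |
| $\lambda$ | $[3.00,\,3.01]$ | $[2.00,\,2.01]$ |
| $\kappa$ | $\le0.15$ | $\le0.22$ |
| $\lambda\lvert\sin t\rvert$ on $\Omega$ | $[2.96,\,3.01]$ | $[1.38,\,1.93]$ |
| $\ell$ | $\le0.012$ | $\le0.027$ |
| $\mu\lvert\dot s\rvert$ on the transitions | $[4.3,\,4.8]$ | $[2.5,\,3.6]$ |

The quantities $2\mu/(\ell\pm\delta)$ lie in the ranges of the last row. In both cases, therefore, $\ell\le0.8\mu<0.013$. In the units of Section 5, $\nu$ is imaginary, $|\nu|\ell<0.101$ and $c\ell/2<0.041$. It follows that
$$0.996\,\frac{2\mu}\ell\le\frac{2C}{k\Sigma}\le\frac{2\mu}\ell,\qquad \frac{2\sinh(c\ell/2)}{k\Sigma}<0.11,\qquad 3.128<S<3.142.$$

For $a_{\min}=-1$ we have $2C/(k\Sigma)-S>1.13$, $|\Delta|<0.013$ and $|\Sigma(\delta)/\Sigma|<0.06$. Thus $kS\Sigma<2C$ and
$$E>1.13^2-0.013^2-(0.06\pi)^2>0.$$
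The response is stable by Lemma 1.

For $a_{\min}=-2$ we have $\Delta>1.03$, so
$$E<0.66^2+0.11^2-1.03^2<0.$$
The response is flip-unstable.

It remains to apply the IDF test with $a_{\min}=-2$. Let $B$ be the command amplitude of a DF candidate, and let $N(B)$ be the DF of the saturation. Put $X=\mu B/\bar a$ and $Y=NB/\bar a$. Then $Y\le4/\pi$, since $NB$ is the first harmonic amplitude of a signal confined to an interval of length $2\bar a$. The amplitude balance of Li and Zhou reads
$$(X-Y)^2+\beta^2Y^2=\lambda^2.$$
It has a solution by continuity in $B$. Every solution has $|X-Y|>1.99>Y$, hence $X>Y+1.99$ and $N/\mu=Y/X<0.4$.

As the perturbation phase varies, the incremental DF $N_{inc}$ traces the circle with diameter $[(BN)',N]$. Since $0\le(BN)'\le N$, we have $|N_{inc}|\le N<0.4\mu$. In the original units, the open-loop incremental response used by Li and Zhou satisfies
$$|T_o(j\omega)|=\left|\frac{(k_1+j\omega k_2)N_{inc}}{j\omega\,\big(j\omega-(k_3-k_2)N_{inc}\big)}\right|\le\frac{1.002\times0.4}{1-0.48\,\omega}<\frac12.$$
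Its locus cannot encircle $-1$, so the test accepts the candidate. ∎

The IDF test examines only perturbations at the leader's frequency. The growing perturbation here changes sign after each period, so it contains only odd multiples of half that frequency. By Proposition 1, the truck with the stronger brake has a 100 s periodic response to its 50 s leader that is not 50 s periodic. Almost no initial state converges to a 50 s response.

## 7. Conclusion

This paper determines how far the frequency response analysis of Li and Zhou (2025) can be extended to one asymmetric saturation. Below the period $P_*$, a unique and locally stable harmonic response exists for all limits and amplitudes, so a refined DF method has a well-defined target. At every period above $P_*$, that target is absent for some limits and amplitudes. For fixed gains and long periods, the asymmetry needed to remove it is $2T/P+O(P^{-2})$.

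The results concern the CF equation itself, which includes no collision constraint. We have not determined whether the period-doubled responses are stable. Also open are the exact asymmetry threshold at intermediate periods and the case in which acceleration and speed limits are both active.
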